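# Low-Noise Tightness of the Log-Euclidean Bound for Quantum State Exclusion Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state exclusion, one receives copies of a state from a known finite list and must name a state that was not prepared. Ji, Mishra, Mosonyi, and Wilde bounded the error exponent of this task by the multivariate log-Euclidean Chernoff divergence and asked for an exact expression. We prove two limits on improving their bound. First, we construct full-rank states, fixed in number and dimension, that depend on an integer $\nu$ and a real parameter $\beta$. The ratio of the exponent to the bound tends to one as $\beta\to\infty$ if and only if the $\nu$th Turing machine does not halt. It follows that, for some fixed number of states and dimension, no formula built from finitely many algebraic operations, exponentials, logarithms, and finite-dimensional optimizations gives the exponent, even to leading order. Second, for an individual tuple with least eigenvalue $e^{-L}$, the log-Euclidean bound is within a factor $2L+6$ of the exponent. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time bound achieves a factor $(2L+6)^{1-\theta}$ for any $\theta>0$, when the number of states and the dimension are part of the input.

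## I. Introduction

Suppose that an experimenter holds $n$ copies of one of the states $\rho_1,\dots,\rho_r$. In *state discrimination* the experimenter must identify that state. In *state exclusion* it is enough to name any other one. The error exponent of discrimination is the smallest pairwise quantum Chernoff divergence [7]–[9]. Since exclusion asks for less, one might expect an equally simple answer. We show that its exponent is instead complicated enough to encode arbitrary computation.

### A. Literature review

State exclusion arose in quantum foundations [4], [5], and its one-shot version is a semidefinite program [6]. Perfect exclusion with several copies is studied in Ref. [10]. Mishra, Nussbaum, and Wilde [2] determined the exponent for commuting states and bounded it in general. Ji, Mishra, Mosonyi, and Wilde [1] improved the upper bound to the log-Euclidean Chernoff divergence $C^\flat$, which is single-letter and efficiently computable. Ref. [3] gives another proof, and Ref. [11] extends the accompanying channel bound to processes without definite causal order.

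The bound $C^\flat$ is not always tight. Ref. [1, Section VI-B] poses the exact exponent as its main open problem and suggests that a new multivariate divergence is needed.

Undecidability has been studied elsewhere in information theory [12], and it is known for channels with memory [13] and for network coding [14]. The setting here has only independent copies of one finite-dimensional state and a single measurement.

### B. Main results

Let $\underline E$ and $\overline E$ denote the lower and upper error exponents, defined in Section II-B.

- For every recursively enumerable set $\mathsf R\subseteq\mathbb N$, we construct full-rank tuples $\rho^{\nu,\beta}_{[r]}$ whose entries are fixed polynomials in $\beta^{-1},e^{-\beta},e^{-\nu\beta},e^{-\beta^2}$, such that for all $\nu\in\mathbb N$ (Theorem 8),
$$\lim_{\beta\to\infty}\frac{\underline E(\rho^{\nu,\beta}_{[r]})}{C^\flat(\rho^{\nu,\beta}_{[r]})}=1\iff\nu\notin\mathsf R. \tag{1}$$
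We call $\beta\to\infty$ the low-noise limit. The resulting undecidability concerns this limit, and not the exponent of a single tuple.

- For some fixed $r$ and dimension, no finite formula gives the exponent with error $o(C^\flat)$ (Corollary 9). This answers the question of Ref. [1] negatively for single-letter expressions in the sense defined in Section V-C.

- For tuples with least eigenvalue $e^{-L}>0$, we have $C^\flat\le(2L+6)\underline E$ (Proposition 10). When $r$ and the dimension are part of the input, it is NP-hard to achieve any smaller power of this factor, and also to decide whether $C^\flat$ is attained (Theorem 11).

The proof of (1) turns exclusion into an interpolation problem for polynomials in two variables. The boundary between solvable and unsolvable instances of that problem has infinitely many steps, which lets us express integrality and multiplication.

Several techniques are borrowed. Lemma 3 uses the Tits-form argument from the theory of four subspaces [16], [17]. Propositions 4 and 5 use determinant and auxiliary-polynomial methods from Diophantine approximation [18]. Lemma 1 uses a non-Hermitian comparison operator, in the spirit of the Hermitian ones in Ref. [1] and the cross-term estimate in Ref. [15].

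### C. Outline of the paper

Section II collects definitions and cited results. Section III introduces a class of tuples and bounds their error probability from both sides. Section IV treats the interpolation problem. Sections V and VI prove undecidability and inapproximability, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb N=\{1,2,\dots\}$, $[r]=\{1,\dots,r\}$, and $\rho_{[r]}=(\rho_1,\dots,\rho_r)$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix, the Euclidean norm of a vector, and the Euclidean norm of the coefficients of a polynomial. The Umegaki divergence is $D(\tau\|\rho)=\operatorname{Tr}[\tau(\ln\tau-\ln\rho)]$, with value $\infty$ unless $\operatorname{supp}\tau\subseteq\operatorname{supp}\rho$.

### B. Error exponents

For positive semidefinite operators $\sigma_{[r]}$, let
$$P_n(\sigma_{[r]}):=\min_{\Lambda_{[r]}}\sum_{x\in[r]}\operatorname{Tr}[\Lambda_x\sigma_x^{\otimes n}], \tag{2}$$
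where the minimum is over positive operator-valued measures (POVMs). For states, $\underline E$ and $\overline E$ are the limit inferior and limit superior of $-\frac1n\ln P_n$. A prior of full support changes (2) only by a bounded factor.

For states, $P_n$ is nonincreasing in $n$, and it cannot decrease when one channel is applied to all of them. For operators with a common block-diagonal form, the minimization splits over the blocks. We use the known bounds
$$\max_{x,x'}\Big(-\ln\operatorname{Tr}[\rho_x^{1/2}\rho_{x'}^{1/2}]\Big)\le\underline E\le\overline E\le C^\flat:=\inf_\tau\max_{x\in[r]}D(\tau\|\rho_x), \tag{3}$$
where $\tau$ ranges over states. The first inequality follows by applying the quantum Chernoff bound [7] to a pair, as in Ref. [2]. The last is Ref. [1, Theorem 15].

### C. Facts about polynomials

**(F1) Wronskian inequality.** Let $\mathbb F$ be an $\ell$-dimensional space of complex polynomials of degree at most $m$. Suppose that, for each of finitely many points $z$, an $\alpha_z$-dimensional subspace of $\mathbb F$ vanishes to order at least $a_z$ at $z$. Then
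$$\sum_z\alpha_z(a_z-\ell+\alpha_z)\le\ell(m+1-\ell). \tag{4}$$
Indeed, the Wronskian of $\mathbb F$ is nonzero. A basis with distinct degrees bounds its degree by the right-hand side. A basis with distinct vanishing orders at $z$ bounds its order there from below by the corresponding summand.

**(F2) Siegel's lemma** [18, Lemma 2.9.1]. A system of $M$ homogeneous linear equations in $M'>M$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $(M'H)^{M/(M'-M)}$.

**(F3) Gelfond's inequality** [18, Lemma 1.6.11]. Bivariate complex polynomials $g,p$ of degree $O(n)$ satisfy $\|gp\|\ge e^{-O(n)}\|g\|\|p\|$.

**(F4) The Davis–Putnam–Robinson–Matiyasevich theorem** [19]. For every recursively enumerable $\mathsf R\subseteq\mathbb N$, there is an integer polynomial $\Psi$ such that $\nu\in\mathsf R$ if and only if $\Psi(\nu,\cdot)$ has a zero in positive integers.

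## III. Two-sided tuples

### A. Setting

Let $\mathbb V$ and $\mathbb W$ be copies of $\mathbb C^N$, and let $K:\mathbb W\to\mathbb V$ satisfy $\|K\|\le1$. For each $x\in[r]$, let $0\le A_x\le I$ act on $\mathbb V$ and $0\le B_x\le I$ act on $\mathbb W$. We always take
$$(A_1,B_1)=(I,0),\qquad(A_2,B_2)=(0,I).$$
On $\mathbb V\oplus\mathbb W$, define
$$S:=\begin{pmatrix}I&K\\0&I\end{pmatrix},\qquad\sigma_x:=\frac1{6N}S(A_x\oplus B_x)S^\dagger. \tag{5}$$
Then $\|S^{\pm1}\|\le2$, $\operatorname{Tr}[S^\dagger S]\le3N$, and $\operatorname{Tr}[\sigma_x]\le\frac12$. The block of $S^\dagger S$ from $\mathbb W$ to $\mathbb V$ is $K$.

For $\zeta\in[0,\frac12]$ and $\lambda\in[0,1]$, the associated *two-sided tuple* consists of the following states in dimension $d=2N+1+r$:
$$\rho_x:=(1-\lambda)\Big(\sigma_x\oplus\zeta|\bot\rangle\langle\bot|\oplus(1-\zeta-\operatorname{Tr}[\sigma_x])|x\rangle\langle x|\Big)+\lambda\frac Id. \tag{6}$$
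We call $\mathbb V\oplus\mathbb W$ the *core*, $|\bot\rangle$ the *erasure*, and $|1\rangle,\dots,|r\rangle$ the *flags*. The properties in Section II-B give $P_n(\rho_{[r]})\ge P_n(\sigma_{[r]})$.

The first two hypotheses would have orthogonal cores if $K$ were zero. The next two lemmas measure the cost of cancelling $K^{\otimes n}$ with the other measurement outcomes.

### B. Converse bound on the error probability

**Lemma 1** (Converse bound from a comparison operator). *Let $Z:\mathbb W^{\otimes n}\to\mathbb V^{\otimes n}$ and $\mu>0$. Suppose that for every $x\in[r]$ we can write $Z=X_x+Y_x$ with $X_xX_x^\dagger\le\mu A_x^{\otimes n}$ and $Y_x^\dagger Y_x\le\mu B_x^{\otimes n}$. Then*
$$P_n(\rho_{[r]})\ge\frac{|\operatorname{Tr}[Z^\dagger K^{\otimes n}]|^2}{2\mu(18N^2)^n}. \tag{7}$$

*Proof.* Extend $Z,X_x,Y_x$ by zero to $(\mathbb V\oplus\mathbb W)^{\otimes n}$. For a POVM $\Lambda_{[r]}$ on this space, let $M_x:=(S^\dagger)^{\otimes n}\Lambda_xS^{\otimes n}$. Then
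$$|\operatorname{Tr}[Z^\dagger M_x]|^2\le2\operatorname{Tr}[M_x]\operatorname{Tr}[M_x(X_xX_x^\dagger+Y_x^\dagger Y_x)]\le2\mu(6N)^n\operatorname{Tr}[M_x]\operatorname{Tr}[\Lambda_x\sigma_x^{\otimes n}].$$
Here the first inequality applies Cauchy–Schwarz to $X_x$ and $Y_x$ separately, and the second uses (5). Since $\sum_xM_x=(S^\dagger S)^{\otimes n}$, we have
$$\sum_x\operatorname{Tr}[Z^\dagger M_x]=\operatorname{Tr}[Z^\dagger K^{\otimes n}],\qquad\sum_x\operatorname{Tr}[M_x]\le(3N)^n.$$
Applying Cauchy–Schwarz to the sum over $x$ gives (7). ∎

### C. Achievability bound on the error probability

A *cover* of $K^{\otimes n}$ with *cost* $\mu$ is a finite decomposition
$$K^{\otimes n}=\sum_ic_i|v_i\rangle\langle w_i|,$$
with $c_i\ge0$ and unit vectors $v_i,w_i$, such that every $i$ has an index $x(i)\ge3$ satisfying
$$\langle v_i|A_{x(i)}^{\otimes n}|v_i\rangle\le\mu,\qquad\langle w_i|B_{x(i)}^{\otimes n}|w_i\rangle\le\mu.$$
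Its *size* is $\sum_ic_i$.

**Lemma 2** (Measurement from a cover). *Let $n>2h\ge0$ be integers. Suppose that $K^{\otimes(n-2h)}$ has a cover of cost $\mu$ and size at most $(96N)^{-n}$. Then there is a POVM on $n$ copies of the core such that, for all $\lambda\in[0,1]$,*
$$\sum_{x\ge3}\operatorname{Tr}[\Lambda_x\sigma_x^{\otimes n}]\le\mu,\qquad\operatorname{Tr}[\Lambda_x(\sigma_x+\lambda I)^{\otimes n}]\le(3N)^n\lambda^{h+1}\quad(x=1,2). \tag{8}$$

*Proof.* Expand $(\mathbb V\oplus\mathbb W)^{\otimes n}$ into $2^n$ orthogonal sectors. Let $\mathbb X$ be the sum of the sectors with at most $h$ factors $\mathbb W$, and let $\mathbb Y$ be the sum of those with at most $h$ factors $\mathbb V$. Then $\mathbb X\perp\mathbb Y$.

Consider the block of $(S^\dagger S)^{\otimes n}$ from one sector of $\mathbb Y$ to one sector of $\mathbb X$. After reordering factors, it is $K^{\otimes(n-2h)}\otimes T$, where $T$ is a block of $(S^\dagger S)^{\otimes2h}$. The trace norm of $T$ is at most $(3N)^n$.

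Tensor the cover with a singular value decomposition of $T$, and sum over the at most $4^n$ pairs of sectors. This writes the whole block from $\mathbb Y$ to $\mathbb X$ as $\sum_ic_i|v_i\rangle\langle w_i|$, with unit vectors $v_i\in\mathbb X$ and $w_i\in\mathbb Y$, and with $\sum_ic_i\le8^{-n}$. Since $A_x\oplus B_x\le I$, the expectation of $(A_{x(i)}\oplus B_{x(i)})^{\otimes n}$ is at most $\mu$ in both $v_i$ and $w_i$.

For $x\ge3$, define
$$\Lambda_x:=\sum_{i:\,x(i)=x}c_i\,((S^{-1})^\dagger)^{\otimes n}|v_i+w_i\rangle\langle v_i+w_i|(S^{-1})^{\otimes n}.$$
Their total error is at most $4\mu\cdot8^{-n}\le\mu$. Their sum has norm at most $2\cdot4^n8^{-n}\le1$, so $R:=I-\sum_{x\ge3}\Lambda_x\ge0$.

By construction, $\langle v|(S^\dagger)^{\otimes n}RS^{\otimes n}|w\rangle=0$ for all $v\in\mathbb X$ and $w\in\mathbb Y$. Thus the subspaces $R^{1/2}S^{\otimes n}\mathbb X$ and $R^{1/2}S^{\otimes n}\mathbb Y$ are orthogonal. Let $\Pi$ project onto the first, and set
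$$\Lambda_1:=R^{1/2}(I-\Pi)R^{1/2},\qquad\Lambda_2:=R^{1/2}\Pi R^{1/2}.$$

In the expansion of $(\sigma_1+\lambda I)^{\otimes n}$, every term with at most $h$ factors $\lambda I$ is supported on $S^{\otimes n}\mathbb X$, which $\Lambda_1$ annihilates. The other terms have total trace at most $\lambda^{h+1}(\frac12+2N)^n$. The case $x=2$ is the same, with $\mathbb Y$ in place of $\mathbb X$. ∎

## IV. An interpolation problem

### A. Setting

Let $\mathbb P_{m,m'}$ be the space of complex polynomials $p(u,w)$ of degree at most $m$ in $u$ and at most $m'$ in $w$. Let $p^{(z)}_{j,j'}$ be the coefficient of $u^jw^{j'}$ in $p(u+z,w+z)$, and define
$$\mathcal T_{a,b}\,p:=\big(p^{(z)}_{j,j'}\big)_{z\in[4],\ 0\le j<a,\ 0\le j'<b}.$$
We ask whether these four rectangles of Taylor coefficients determine $p(0,0)$.

We say that $(m,a;m',b)$ satisfies the *staircase condition with witness $k$* if
$$m>\Big(2+\frac1k\Big)a\qquad\text{and}\qquad m'>\Big(2-\frac1k\Big)b. \tag{9}$$

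### B. Interpolation in the absence of a witness

**Lemma 3** (Discreteness of obstructions). *If $\mathcal T_{a,b}$ is not injective on $\mathbb P_{m,m'}$, then there are integers $\ell\ge1$ and $|\delta|\le2$ such that*
$$m+1\ge\Big(2+\frac\delta\ell\Big)a,\qquad m'+1\ge\Big(2-\frac\delta\ell\Big)b. \tag{10}$$

*Proof.* Choose a nonzero $p=\sum_{i=1}^\ell f_i(u)g_i(w)$ in the kernel with $\ell$ as small as possible. The spans $\mathbb F$ of the $f_i$ and $\mathbb G$ of the $g_i$ have dimension $\ell$, and $p$ defines an isomorphism $\mathbb G^*\to\mathbb F$.

Let $\mathbb F_z\subseteq\mathbb F$ and $\mathbb G_z\subseteq\mathbb G$ consist of the polynomials vanishing at $z$ to order at least $a$ and $b$, respectively. Set $\alpha_z:=\dim\mathbb F_z$. The equation $\mathcal T_{a,b}\,p=0$ says that $p$ has zero image in $(\mathbb F/\mathbb F_z)\otimes(\mathbb G/\mathbb G_z)$ for every $z\in[4]$. Equivalently, $p$ maps the annihilator of $\mathbb G_z$ into $\mathbb F_z$. Hence $\dim\mathbb G_z\ge\ell-\alpha_z$.

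If an endomorphism $\Phi$ of $\mathbb F$ preserves all four $\mathbb F_z$, then $(\Phi\otimes I)p$ also lies in the kernel. By the minimality of $\ell$, such a $\Phi$ is zero or invertible. Subtracting an eigenvalue shows that it is a scalar. Preserving $\mathbb F_z$ imposes $\alpha_z(\ell-\alpha_z)$ linear equations on $\Phi$, so
$$Q:=\ell^2-\sum_{z\in[4]}\alpha_z(\ell-\alpha_z)=\sum_{z\in[4]}\Big(\alpha_z-\frac\ell2\Big)^2\le1.$$
By Cauchy–Schwarz, the integer $\delta:=\sum_z\alpha_z-2\ell$ satisfies $\delta^2\le4Q\le4$.

Apply (F1) to $\mathbb F$ with dimensions $\alpha_z$ and to $\mathbb G$ with dimensions $\ell-\alpha_z$. This gives
$$(2\ell+\delta)a+Q\le\ell(m+1),\qquad(2\ell-\delta)b+Q\le\ell(m'+1).$$
Since $Q\ge0$, we obtain (10). ∎

**Proposition 4** (Interpolation with exponentially bounded coefficients). *Fix $\theta\in(0,1)$ and $H\ge1$, and let $h:=\lceil\theta n\rceil$. Let $m,m',a,b\le Hn$ be positive integers with $m'<2b$, for which (9) has no witness in $\frac12\mathbb N$. Then there are coefficients $|c_{z,j,j'}|\le e^{O(n)}$ such that*
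$$p(0,0)=\sum_{z\in[4]}\ \sum_{j<a+3h}\ \sum_{j'<b+3h}c_{z,j,j'}\,p^{(z)}_{j,j'}\qquad\forall p\in\mathbb P_{m,m'}. \tag{11}$$
*The implied constant depends only on $\theta$ and $H$.*

*Proof.* We first show that $\mathcal T:=\mathcal T_{a+3h,b+3h}$ is injective on the larger space $\mathbb P_{m+h,m'+h}$. Otherwise Lemma 3 gives $t=\delta/\ell$ with
$$m+h+1\ge(2+t)(a+3h),\qquad m'+h+1\ge(2-t)(b+3h).$$
The second inequality and $m'<2b$ force $t>0$, so $1/t\in\frac12\mathbb N$. The first gives $m>(2+t)a$. If $t\le1$, the second gives $m'>(2-t)b$. The only other possibility is $t=2$, where this inequality is trivial. Thus $1/t$ is a witness, a contradiction.

On $\mathbb P_{m+h,m'+h}$, the map $\mathcal T$ is therefore an integer matrix of full column rank, and the product of its singular values is at least one. There are $O(n^2)$ singular values, each at most $e^{O(n)}$.

Let $0\ne p\in\mathbb P_{m,m'}$ and $\varepsilon:=\|\mathcal Tp\|/\|p\|$. For every $g\in\mathbb P_{h,h}$,
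$$\|\mathcal T(gp)\|\le e^{O(n)}\|g\|\|\mathcal Tp\|\le e^{O(n)}\varepsilon\|gp\|.$$
Here the first inequality follows from the Leibniz rule and the second from (F3). By the min–max principle, at least $(h+1)^2\ge\theta^2n^2$ singular values are at most $e^{O(n)}\varepsilon$. Consequently,
$$1\le e^{O(n^3)}\varepsilon^{(h+1)^2},$$
so $\varepsilon\ge e^{-O(n)}$.

The functional $\mathcal Tp\mapsto p(0,0)$ on $\mathcal T\mathbb P_{m,m'}$ thus has norm at most $e^{O(n)}$. Representing it by a vector gives (11). ∎

### C. Obstructions from an integer witness

**Proposition 5** (Existence of an obstruction). *Suppose that the positive integers $m,a,m',b$ satisfy (9) with a witness $k\in\mathbb N$. For all large integers $t$, there is a polynomial $p\in\mathbb P_{tm,tm'}$ with integer coefficients such that*
$$\mathcal T_{ta,tb}\,p=0,\qquad p(0,0)\ne0,\qquad\|p\|\le e^{O(t)}.$$

*Proof.* We first find rational subspaces $\mathbb B_1,\dots,\mathbb B_4$ of $\mathbb C^k$ with
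$$\sum_z\dim\mathbb B_z=2k-1,\qquad\sum_z\dim(\mathbb U\cap\mathbb B_z)\le2\dim\mathbb U-1 \tag{12}$$
for every nonzero subspace $\mathbb U$.

Identify $\mathbb C^k$ with the polynomials in $X$ of degree less than $k$. Let $\mathbb B_1$ and $\mathbb B_2$ be the even and odd ones. Let $\mathbb B_3$ and $\mathbb B_4$ be $1+X$ times the even and odd polynomials of degree less than $k-1$. The first relation in (12) is clear.

Since $\mathbb B_1\cap\mathbb B_2=\mathbb B_3\cap\mathbb B_4=0$, the second sum is at most $2\dim\mathbb U$. Equality would mean that $\mathbb U=(1+X)\mathbb U'$, with both $\mathbb U$ and $\mathbb U'$ invariant under $X\mapsto-X$. In a nonzero invariant space, the least vanishing orders at $1$ and $-1$ agree. This cannot hold for both $\mathbb U$ and $\mathbb U'$, which proves (12).

Below, annihilators refer to the bilinear dot product on $\mathbb C^k$. We construct $p$ from two $\mathbb C^k$-valued polynomials $g$ and $f$.

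Require $g(w)$ to have degree at most $tm'$, with its first $tb$ Taylor coefficients at each $z\in[4]$ in $\mathbb B_z^\perp$. This imposes $(2k-1)tb$ equations on more than $ktm'$ unknowns, with integer coefficients of size $e^{O(t)}$. By (9) and (F2), there is a nonzero integer solution of size $e^{O(t)}$. Dividing by a power of $w$ preserves the conditions, so we may assume $g(0)\ne0$.

Choose $0<\theta<1/(2k^2)$, and set
$$a_*:=\lceil(1+3k\theta)ta\rceil,\qquad m_*:=\lceil(2+1/k+\theta)a_*\rceil.$$
By (9), we can take $\theta$ so small that $m_*\le tm$ for large $t$. Require $f(u)$ to have degree at most $m_*$, with its first $a_*$ Taylor coefficients at each $z\in[4]$ in $\mathbb B_z$. This imposes $(2k+1)a_*$ equations on more than $(2k+1+k\theta)a_*$ unknowns. Again (F2) gives a nonzero integer solution of size $e^{O(t)}$.

Let $\mathbb U$ be the span of the coefficient vectors of $f$, and let $\ell:=\dim\mathbb U$. The space $\mathbb F:=\{y\cdot f:y\in\mathbb C^k\}$ has dimension $\ell$. Its subspace $\{y\cdot f:y\in\mathbb B_z^\perp\}$ has dimension $\ell-\dim(\mathbb U\cap\mathbb B_z)$ and vanishes to order at least $a_*$ at $z$. By (12), these four dimensions sum to at least $2\ell+1$.

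Let $j_*$ be the largest vanishing order at $0$ of a nonzero member of $\mathbb F$. Applying (F1) at the five points $0,\dots,4$ gives $(2\ell+1)a_*+j_*\le\ell m_*+O(1)$. Therefore
$$a_*+j_*\le(\ell/k+k\theta)a_*+O(1).$$
For large $t$, this forces $\ell=k$ and $j_*\le k\theta a_*+O(1)$. It follows that
$$a_*-j_*\ge(1-k\theta)(1+3k\theta)ta-O(1)\ge ta.$$

Since $\ell=k$, the polynomial $g(0)\cdot f$ is nonzero. Let $j\le j_*$ be its vanishing order at $0$, and define
$$p(u,w):=\frac1{j!}\,g(w)\cdot\frac{d^jf}{du^j}(u).$$
This polynomial has integer coefficients of size $e^{O(t)}$, and $p(0,0)\ne0$. Every entry of $\mathcal T_{ta,tb}\,p$ is the dot product of a vector in $\mathbb B_z^\perp$ with a vector in $\mathbb B_z$, so it vanishes. ∎

## V. Undecidability

### A. Diophantine equations as staircase conditions

A *staircase system* in unknowns $q\in\mathbb R^J$ consists of finitely many inequalities $\phi(q)>0$ and finitely many staircase conditions on quadruples $(q_i,a(q);q_{i'},b(q))$. Here $\phi,a,b$ are homogeneous linear forms with integer coefficients. We require two further properties:

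- No index is used more than once in the roles $i,i'$.
- The inequalities imply that all unknowns are positive, and that $a(q)>0$ and $q_{i'}<2b(q)$ in each staircase condition.

**Lemma 6** (Encoding of a recursively enumerable set). *For every recursively enumerable $\mathsf R\subseteq\mathbb N$, there is a staircase system depending on $\nu\in\mathbb N$ with the following properties.*

1. *It depends on $\nu$ only through the coefficients of the forms $\phi$, which are affine functions of $\nu$ with integer coefficients.*
2. *If $\nu\in\mathsf R$, it has a solution with all witnesses in $\mathbb N$.*
3. *If $\nu\notin\mathsf R$, it has no solution with all witnesses in $\frac12\mathbb N$.*

*Proof.* Take $\Psi$ from (F4). Write $\Psi=0$ as an equality between nonzero polynomials with positive coefficients, and name all intermediate values. This gives an equivalent system over $\mathbb N$ with equations of the forms
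$$k_1=\nu,\qquad k_2=1,\qquad k_i+k_j=k_l,\qquad k_ik_j=k_l. \tag{13}$$
For each original unknown, add an unknown equal to its square. If $k$ and $k^2$ both lie in $\frac12\mathbb N$, then $k\in\mathbb N$. Thus solvability of (13) over $\frac12\mathbb N$ already implies $\nu\in\mathsf R$.

For linear forms $a,a',b,b'$, write $a/a'\prec b/b'$ for the following constraints, with fresh unknowns $m,m'$:
$$a,a',b,b'>0,\qquad0<m<2a+a',\qquad0<m'<2b-b',$$
together with the staircase condition on $(m,a;m',b)$. For a given $k\ge\frac12$, the fresh unknowns can be chosen to meet these constraints with witness $k$ exactly when the four forms are positive and
$$a/a'<k<b/b'.$$

Introduce a positive unknown $y_0$ and a positive unknown $y_i$ for each $k_i$. Write $t_i:=y_i/y_0$ and $t_i^\pm:=(8y_i\pm y_0)/(8y_0)$. For every $i$, impose
$$t_i^-\prec t_i^+. \tag{14}$$
Replace the first three types of equation in (13) by
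$$|t_1-\nu|<\tfrac18,\qquad|t_2-1|<\tfrac18,\qquad|t_i+t_j-t_l|<\tfrac18. \tag{15}$$
For each equation $k_ik_j=k_l$, introduce positive unknowns $y'_1,\dots,y'_4$ and impose
$$\begin{aligned}&t_i^-\prec y'_1/y_0,&&t_j^-\prec y'_2/y'_1,&&y'_2/y_0<t_l^+,\\&y'_3/y_0\prec t_i^+,&&y'_4/y'_3\prec t_j^+,&&y'_4/y_0>t_l^-.\end{aligned} \tag{16}$$
Multiplying the ordinary inequalities by $8y_0$ gives a staircase system with property 1.

Given an integer solution of (13), take $y_0=1$ and $y_i=k_i$. Choose $y'_1$ and $y'_2/y'_1$ slightly above $k_i$ and $k_j$, and choose $y'_3$ and $y'_4/y'_3$ slightly below them. This proves property 2.

Conversely, consider a solution with witnesses in $\frac12\mathbb N$. Let $k_i$ be the witness in (14), so that $|t_i-k_i|<\frac18$. By (15), each linear equation of (13) holds with error less than $\frac12$, and hence exactly.

A member of $\frac12\mathbb N$ above $t_i^-$ is at least $k_i$, and one below $t_i^+$ is at most $k_i$. Thus (16) gives
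$$k_l-\tfrac14<y'_4/y_0<k_ik_j<y'_2/y_0<k_l+\tfrac14.$$
Since $k_ik_j-k_l\in\frac14\mathbb Z$, we have $k_ik_j=k_l$. This proves property 3. ∎

### B. Construction of the states

Fix the system from Lemma 6. Let $\mathbb V$ and $\mathbb W$ be copies of $\mathbb C^J\otimes\mathbb C^2$, so that $N=2J$. A basis vector $|l,s\rangle$ has a *label* $l\in[J]$ and a *bit* $s\in\{0,1\}$. The unknown $q_l$ will count the copies with label $l$.

Each hypothesis $x\ge3$ is specified by a point $z_x$, a left score $\chi_x(l,s)$, and a right score $\chi'_x(l,s)$. Write $\phi_l,a_l,b_l$ for the coefficients of the forms.

- Each inequality $\phi(q)>0$ gives one hypothesis, with $z_x=0$ and $\chi_x(l,s)=\chi'_x(l,s)=\phi_l$.
- Each staircase condition on $(q_i,a;q_{i'},b)$ gives four hypotheses, with $z_x=1,2,3,4$ and
$$\chi_x(l,s)=s\,\mathbf 1\{l=i\}-a_l,\qquad\chi'_x(l,s)=s\,\mathbf 1\{l=i'\}-b_l.$$

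The score of a string of basis vectors is the sum of its scores. Choose $c\in\mathbb N$ such that every single-copy score is $c_0+c_1\nu$ with fixed integers $|c_0|,|c_1|\le c$, and set $\Theta:=c(1+\nu)$. Let
$$U_z:=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad G_x:=I\otimes U_{z_x},$$
so that $\|G_x^{\pm1}\|\le5$. For $\beta\ge1$, define
$$A_x:=\frac1{25}G_x^{-1}\Big(\sum_{l,s}e^{-\beta(\Theta-\chi_x(l,s))}|l,s\rangle\langle l,s|\Big)(G_x^{-1})^\top, \tag{17}$$
and define $B_x$ likewise with $\chi'_x$. Both lie between $e^{-2\beta\Theta}I/625$ and $I$. Finally, set
$$K:=\beta^{-1}I\otimes|0\rangle\langle0|,\qquad\zeta:=\tfrac12e^{-\beta\Theta},\qquad\lambda:=e^{-\beta^2}. \tag{18}$$
Let $\rho^{\nu,\beta}_{[r]}$ be the resulting tuple (6). In the rest of this section, implied constants never depend on $\beta$ or $n$.

We identify polynomials with symmetric tensors as follows. On a given number of qubits, let $|\Delta_j\rangle$ be the sum of all bit strings with $j$ ones. For $p\in\mathbb P_{m,m'}$, define an operator from $m'$ qubits to $m$ qubits by
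$$\widehat p:=\sum_{j=0}^m\sum_{j'=0}^{m'}\binom mj^{-1}\binom{m'}{j'}^{-1}p^{(0)}_{j,j'}\,|\Delta_j\rangle\langle\Delta_{j'}|.$$
Then
$$U_z^{\otimes m}\,\widehat p\,(U_z^\top)^{\otimes m'}=\widehat{p_z},\qquad\text{where }p_z(u,w):=p(u+z,w+z). \tag{19}$$
Indeed, this is immediate for $p=(\gamma_0+\gamma_1u)^m(\gamma'_0+\gamma'_1w)^{m'}$, and such polynomials span $\mathbb P_{m,m'}$.

**Lemma 7** (Covers for unsolvable systems). *Let $\nu\notin\mathsf R$ and $\theta\in(0,1)$. There is a constant $\Gamma$ such that, for all $n\ge1$ and $\beta\ge1$, the operator $K^{\otimes n}$ has a cover of size at most $(\Gamma/\beta)^n$ and cost $e^{-\beta(\Theta n-3\lceil\theta n\rceil)}$.*

*Proof.* Let $h:=\lceil\theta n\rceil$. Suppose that $v$ is a unit vector and that $((G_x^{-1})^\top)^{\otimes n}v$ is supported on strings of left score at most $3h$. Then (17) gives
$$\langle v|A_x^{\otimes n}|v\rangle\le e^{-\beta(\Theta n-3h)}. \tag{20}$$
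The same holds for $B_x$ with right scores.

Expand
$$K^{\otimes n}=\beta^{-n}\sum_{\mathbf l\in[J]^n}|\mathbf l,0^n\rangle\langle\mathbf l,0^n|.$$
Fix a term, and let $q$ be its vector of label counts. If some inequality fails, so that $\phi(q)\le0$, assign the term to the corresponding hypothesis. Both of its vectors obey (20).

Otherwise, by Lemma 6, some staircase condition $(m,a;m',b)=(q_i,a(q);q_{i'},b(q))$ has no witness in $\frac12\mathbb N$. Proposition 4 applies, and its identity (11) becomes
$$|0^m\rangle\langle0^{m'}|=\sum_{z\in[4]}\ \sum_{j<a+3h}\ \sum_{j'<b+3h}c_{z,j,j'}\,(U_z^\top)^{\otimes m}|\Delta_j\rangle\langle\Delta_{j'}|U_z^{\otimes m'}. \tag{21}$$
To verify (21), note that both sides are symmetric in their row qubits and in their column qubits. By (11) and (19), they have the same pairing $\operatorname{Tr}[(\cdot)^\top\widehat p\,]$ with every $\widehat p$.

Substitute (21) for the row bits with label $i$ and the column bits with label $i'$. Assign each resulting term to the hypothesis of this staircase condition with point $z$. The relevant scores are $j-a<3h$ and $j'-b<3h$, so (20) applies on both sides.

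There are $O(n^2)J^n$ terms in total, each of norm at most $\beta^{-n}e^{O(n)}$. Normalizing their vectors gives the cover. ∎

### C. Tightness of the log-Euclidean bound

**Theorem 8** (Undecidability of low-noise tightness). *Let $\mathsf R\subseteq\mathbb N$ be recursively enumerable. There exist $r,d\in\mathbb N$ and tuples $\rho^{\nu,\beta}_{[r]}$ of full-rank states on $\mathbb C^d$, for $\nu,\beta\ge1$, whose entries are fixed polynomials with rational coefficients in $\beta^{-1},e^{-\beta},e^{-\nu\beta},e^{-\beta^2}$, such that for every $\nu\in\mathbb N$,*
$$\nu\notin\mathsf R\implies\lim_{\beta\to\infty}\frac{\underline E(\rho^{\nu,\beta}_{[r]})}{C^\flat(\rho^{\nu,\beta}_{[r]})}=1, \tag{22}$$
$$\nu\in\mathsf R\implies\limsup_{\beta\to\infty}\frac{\overline E(\rho^{\nu,\beta}_{[r]})}{C^\flat(\rho^{\nu,\beta}_{[r]})}<1. \tag{23}$$
*In particular, when $\mathsf R$ is the halting set, no algorithm decides from $\nu$ which alternative holds.*

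*Proof.* The states of Section V-B have full rank and the stated form. We evaluate $C^\flat$ and then prove the two implications.

*The log-Euclidean bound.* We claim that
$$C^\flat=\beta\Theta+O(1)\qquad(\beta\to\infty). \tag{24}$$
Taking $\tau=|\bot\rangle\langle\bot|$ in (3) gives $C^\flat\le\beta\Theta+\ln4$.

For $x=1,2$, let $\Pi_x$ project onto the kernel of the state (6) before depolarization. When $\beta$ is large, we have $\lambda\le\zeta$, and hence
$$-\ln\rho_x\ge\beta^2\Pi_x+\beta\Theta|\bot\rangle\langle\bot|.$$
Unit vectors in $S\mathbb V$ and $S\mathbb W$ have overlap at most $\|K\|=1/\beta$. Thus $\Pi_1+\Pi_2\ge(1-1/\beta)I$ on the core, while $\Pi_1+\Pi_2\ge I$ on the flags. For large $\beta$, it follows that
$$-\tfrac12(\ln\rho_1+\ln\rho_2)\ge\beta\Theta I.$$
Every state $\tau$ therefore has $\max_xD(\tau\|\rho_x)\ge\beta\Theta-\ln d$. This proves (24).

*Achievability for $\nu\notin\mathsf R$.* Fix $\theta\in(0,\frac16)$, and take $\Gamma$ from Lemma 7. Let $\beta$ be so large that
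$$\Gamma/\beta\le(96N)^{-2},\qquad\lambda\le\zeta,\qquad\lambda I\le\sigma_x\quad(x\ge3).$$
Set $h:=\lceil\theta n\rceil$. On each copy, measure whether it lies in the core, is erased, or carries a particular flag. There are $(r+2)^n$ possible records. Under every hypothesis, an erasure has weight at most $2\zeta=e^{-\beta\Theta}$.

Consider a record with $n_0$ core copies and $f$ flags.

1. If $f\ge2h$, then for one of $x=1,2$, at least $h$ flags differ from $x$. Excluding that $x$ contributes at most $\lambda^h$ to the error.

2. If $f<2h$ and $n_0<4h$, then at least $n-6h$ copies are erased. Any fixed answer contributes at most $e^{-\beta\Theta(n-6h)}$.

3. If $f<2h$ and $n_0\ge4h$, Lemma 7 gives a cover of $K^{\otimes(n_0-2h)}$ of size at most $(96N)^{-n_0}$ and cost $e^{-\beta(\Theta(n_0-2h)-3h)}$. Apply the POVM of Lemma 2 to the core copies. For $x\ge3$, their operator is at most $2^n\sigma_x^{\otimes n_0}$. Including the erasures and using $\Theta\ge2$, the contribution is at most
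$$2^ne^{-\beta\Theta(n-6h)}+2(3N)^n\lambda^h.$$

Summing over records and letting $n\to\infty$ gives
$$\underline E\ge\min\{\beta\Theta(1-6\theta),\ \theta\beta^2\}-O(1).$$
Now let $\beta\to\infty$ and then $\theta\to0$. Together with (3) and (24), this proves (22).

*Converse for $\nu\in\mathsf R$.* Fix integer witnesses as in Lemma 6. The solutions with these witnesses form a nonempty open cone, which contains an integer point $q$. After multiplying $q$ by a large integer, every staircase condition still holds with $a(q)+1$ and $b(q)+1$ in place of $a(q)$ and $b(q)$. Also $\phi(q)\ge1$ for every inequality.

Let $|q|:=\sum_lq_l$ and $n:=t|q|$, with $t$ a large integer. For each staircase condition, Proposition 5 gives $p\in\mathbb P_{tq_i,tq_{i'}}$ with
$$\mathcal T_{t(a(q)+1),\,t(b(q)+1)}\,p=0,\qquad|p(0,0)|\ge1,\qquad\|p\|\le e^{O(n)}. \tag{25}$$

Fix a label string with counts $tq$. We define $Z:\mathbb W^{\otimes n}\to\mathbb V^{\otimes n}$, supported on that label string on both sides, as a tensor product. For each staircase condition, place $\widehat p$ on the row bits with label $i$ and the column bits with label $i'$. These positions are disjoint for different conditions. Set all remaining row and column bits to zero. By (18) and (25),
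$$|\operatorname{Tr}[Z^\dagger K^{\otimes n}]|\ge\beta^{-n},\qquad\|Z\|\le e^{O(n)}.$$

For $x\ge3$, let $C_x:=G_x^{\otimes n}Z(G_x^\top)^{\otimes n}$. Every nonzero entry of $C_x$ has a row of left score at least $t$ or a column of right score at least $t$. For an inequality, this follows from $t\phi(q)\ge t$. For a staircase condition, it follows from (19) and (25).

Split $C_x$ into its rows of left score at least $t$ and the remaining rows. The second part is supported on columns of right score at least $t$. Undoing the change of basis gives $Z=X_x+Y_x$, and (17) implies
$$X_xX_x^\dagger\le\mu A_x^{\otimes n},\qquad Y_x^\dagger Y_x\le\mu B_x^{\otimes n},\qquad\mu=e^{\beta(\Theta n-t)+O(n)}.$$
The same $\mu$ works for $x=1,2$, with $X_1=Y_2=Z$ and $Y_1=X_2=0$. Lemma 1 now gives
$$P_n\ge\beta^{-2n}e^{-\beta(\Theta n-t)-O(n)}$$
for all large multiples $n$ of $|q|$. Since $P_n$ is nonincreasing,
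$$\overline E\le\beta\Big(\Theta-\frac1{|q|}\Big)+2\ln\beta+O(1).$$
Together with (24), this proves (23). ∎

For fixed $r$ and $d$, call a function of the states a *finite formula* if its graph is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$. This class is closed under matrix arithmetic, traces, matrix powers and logarithms, limits in a real variable, and optimization over definable finite-dimensional sets. It contains $C^\flat$, the quantum Chernoff divergence, and the radii built from sandwiched or geometric Rényi divergences on any fixed number of copies.

**Corollary 9** (No finite formula to leading order). *There exist $r$ and $d$ such that no finite formula $F$ satisfies $|F-\underline E|=o(C^\flat)$ as $C^\flat\to\infty$ over $r$-tuples of full-rank states on $\mathbb C^d$. The same holds for $\overline E$.*

*Proof.* Apply Theorem 8 with $\mathsf R$ the set of even numbers. If $F$ existed, the set of real $\nu\ge1$ for which
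$$\lim_{\beta\to\infty}F(\rho^{\nu,\beta}_{[r]})/C^\flat(\rho^{\nu,\beta}_{[r]})=1$$
would be definable. By (22)–(24), it would contain every odd positive integer and no even one. This contradicts Wilkie's theorem [20] that every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. ∎

## VI. Inapproximability

### A. Accuracy of the log-Euclidean bound

We now consider individual tuples. The next estimate combines (3) with a standard comparison between relative entropy and Hellinger distance; see Ref. [22] for a related quantum version.

**Proposition 10** (Approximation ratio of $C^\flat$). *If $\rho_x\ge e^{-L}I$ for all $x$, then $C^\flat\le(2L+6)\underline E$.*

*Proof.* For $s>0$,
$$2s^2\ln s-s^2+1\le\big(3+\max\{0,2\ln s\}\big)(s-1)^2. \tag{26}$$
For $s\le1$, the inequality $\ln s\le s-1$ bounds the left-hand side by $(2s+1)(s-1)^2$. For $s\ge1$, write $s^2=(s-1)^2+(2s-1)$ in the coefficient of $\ln s$, and apply the same inequality to the second summand.

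Let $\rho_1$ and $\rho_x$ have eigenpairs $(\alpha_i,v_i)$ and $(\gamma_j,w_j)$. Set $s^2=\alpha_i/\gamma_j\le e^L$ in (26), multiply by $\gamma_j|\langle v_i|w_j\rangle|^2$, and sum over $i,j$. This gives
$$D(\rho_1\|\rho_x)\le(2L+6)\big(1-\operatorname{Tr}[\rho_1^{1/2}\rho_x^{1/2}]\big)\le(2L+6)\underline E.$$
Here the last step uses $1-y\le-\ln y$ and (3). Taking $\tau=\rho_1$ in (3) completes the proof. ∎

### B. Hardness of improving the bound

**Theorem 11** (NP-hardness of approximation). *Fix $\theta\in(0,1)$. Consider tuples with rational entries given in binary, with $r$ and $d$ part of the input. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm does any of the following:*

1. *decides whether the exponent is finite;*
2. *distinguishes tuples with $\underline E=C^\flat<\infty$ from tuples with $\overline E\le\theta C^\flat$;*
3. *outputs, for every full-rank tuple with least eigenvalue $e^{-L}$, a number $F$ with $\underline E\le F\le(2L+6)^{1-\theta}\overline E$.*

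*Proof.* It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be colored red and blue with no monochromatic edge [21]. Take such a hypergraph with $m$ edges and no isolated vertices. Name its vertices $3,\dots,r$, so that $r\le3m+2$. We may assume that $m$ is large.

Let $N:=2m+1$, with basis $|0\rangle$ and $|i,1\rangle,|i,2\rangle$ for $i\in[m]$. To the three vertices $x$ of edge $i$, assign the vectors
$$f_{i,x}=|i,1\rangle,\qquad|i,2\rangle,\qquad|0\rangle-|i,1\rangle-|i,2\rangle,$$
respectively. They sum to $|0\rangle$. Let $A_x=B_x$ project onto the orthogonal complement of all vectors assigned to $x$, and let
$$K:=\eta|0\rangle\langle0|,\qquad\eta:=\frac1{2592N}.$$
For rational $\zeta$ and $\lambda$, the tuple (6) is rational and computable in polynomial time.

*Colorable hypergraphs.* Pick a blue vertex in each edge. There is a zero–one vector $v$ with $\langle0|v\rangle=1$ such that $\langle f_{i,x}|v\rangle$ is one at the picked vertex of edge $i$ and zero at the other two. Then $A_xv=v$ for every red $x$. Interchanging the colors gives $w$ with $\langle0|w\rangle=1$ and $B_xw=w$ for every blue $x$.

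Lemma 1 applies with $Z=(|v\rangle\langle w|)^{\otimes n}$ and $\mu=N^{2n}$. For every $\zeta$ and $\lambda$, it gives
$$\overline E\le\ln(18N^4/\eta^2)=O(\ln m). \tag{27}$$

*Noncolorable hypergraphs.* In the $i$th factor of $K^{\otimes m}$, expand both the ket and the bra as $\sum_xf_{i,x}$. This gives $9^m$ terms, each of norm at most $(3\eta)^m$.

In each term, the ket picks one vertex from every edge, and so does the bra. The two picked sets intersect, since otherwise coloring one of them red and all other vertices blue would be a proper coloring. For a common vertex $x$, the operator $A_x^{\otimes m}=B_x^{\otimes m}$ annihilates both vectors.

We have thus obtained a cover of cost zero and size at most $(27\eta)^m=(96N)^{-m}$. Lemma 2, with $h=0$, gives an error-free POVM on $m$ core copies. When $\lambda=0$, any flag also allows error-free exclusion.

For statement 1, take $\zeta=\lambda=0$. Then $P_m=0$ in the noncolorable case, while (27) holds in the colorable case.

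For statement 2, take $\lambda=0$ and $\zeta=2^{-m}$. The supports intersect only in the span of $|\bot\rangle$, so $C^\flat=m\ln2$. In the noncolorable case, an error requires that there be no flags and fewer than $m$ core copies. Hence $P_n\le n^m\zeta^{n-m}$ and $\underline E=C^\flat$. In the colorable case, (27) gives $\overline E\le\theta C^\flat$.

For statement 3, take $\zeta=0$ and $\lambda=2^{-t}$, where $t:=m^{\lceil3/\theta\rceil}$. Then $L=t\ln2+\ln d$. In the noncolorable case, the $m$-copy measurement from statement 1 returns the true index with probability at most $m\lambda$. Repeat it on $rk$ blocks and exclude a most frequent outcome. The error under each hypothesis is at most $\binom{rk}k(m\lambda)^k\le(erm\lambda)^k$. Therefore
$$F\ge\underline E\ge\frac{t\ln2-\ln(erm)}{rm}=\Omega(t/m^2).$$
In the colorable case, (27) gives $F=O(t^{1-\theta}\ln m)$. Since $t^\theta\ge m^3$, the value of $F$ distinguishes the two cases. ∎

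**Remark 12** (Channel exclusion). A state is a channel with a one-dimensional input, and an adaptive strategy for such channels is a measurement on independent copies. Corollary 9 and statements 1 and 3 of Theorem 11 therefore also apply to the channel exclusion exponent of Ref. [1].

## VII. Conclusion

### A. Summary of results

We showed that tightness of the log-Euclidean bound in a low-noise limit is undecidable, for full-rank states of fixed number and dimension (Theorem 8). Consequently, no finite formula determines the exclusion exponent in general, even to leading order (Corollary 9). For individual full-rank tuples, the bound has approximation ratio at most $2L+6$ (Proposition 10), and achieving any smaller power of that ratio is NP-hard (Theorem 11).

These obstructions need both noncommutativity and more than two hypotheses, because finite formulas are known for commuting tuples [2] and for pairs [7], [8].

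### B. Future directions

We have not proved undecidability for the exponent of a single rational tuple. The interpolation estimates lose factors $e^{O(n)}$, which become negligible only as $\beta\to\infty$. A single-tuple result would require exact control of these factors or a different construction.

The values of $r$ and $d$ in Theorem 8 depend on the Diophantine representation of $\mathsf R$, and we have not tried to minimize them. It would be interesting to find the fewest hypotheses for which low-noise tightness is undecidable. Theorem 11 also does not settle the complexity of computing the exponent when $r$ is fixed.

## References

[1] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Barycentric bounds on the error exponents of quantum hypothesis exclusion," *IEEE Trans. Inf. Theory* 72, 2391 (2026), arXiv:2407.13728.

[2] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," *Lett. Math. Phys.* 114, 76 (2024).

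[3] K. Ji, H. K. Mishra, M. Mosonyi, and M. M. Wilde, "Converse bounds for quantum hypothesis exclusion: A divergence-radius approach," arXiv:2501.09712.

[4] C. M. Caves, C. A. Fuchs, and R. Schack, "Conditions for compatibility of quantum-state assignments," *Phys. Rev. A* 66, 062111 (2002).

[5] M. F. Pusey, J. Barrett, and T. Rudolph, "On the reality of the quantum state," *Nat. Phys.* 8, 475 (2012).

[6] S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry, "Conclusive exclusion of quantum states," *Phys. Rev. A* 89, 022336 (2014).

[7] K. M. R. Audenaert *et al.*, "Discriminating states: The quantum Chernoff bound," *Phys. Rev. Lett.* 98, 160501 (2007).

[8] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.* 37, 1040 (2009).

[9] K. Li, "Discriminating quantum states: The multiple Chernoff distance," *Ann. Statist.* 44, 1661 (2016).

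[10] D. Roy, T. Gupta, P. Ghosal, S. Sen, and S. Bandyopadhyay, "Quantum state exclusion with many copies," arXiv:2601.14410.

[11] Z. Huang and M. M. Wilde, "Geometric Rényi divergence and RLD Fisher information under quantum processes without definite causal order," arXiv:2610.39217.

[12] M. M. Wolf, T. S. Cubitt, and D. Pérez-García, "Are problems in quantum information theory (un)decidable?" arXiv:1111.5425.

[13] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nat. Commun.* 9, 1149 (2018).

[14] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory* 69, 3493 (2023).

[15] N. Yu and L. Zhou, "When is the Chernoff exponent for quantum operations finite?" *IEEE Trans. Inf. Theory* 67, 4517 (2021).

[16] I. M. Gelfand and V. A. Ponomarev, "Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space," *Colloq. Math. Soc. János Bolyai* 5, 163 (1972).

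[17] I. N. Bernstein, I. M. Gelfand, and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys* 28(2), 17 (1973).

[18] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press (2006).

[19] M. Davis, "Hilbert's tenth problem is unsolvable," *Amer. Math. Monthly* 80, 233 (1973).

[20] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* 9, 1051 (1996).

[21] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory, and Computing*, 3 (1973).

[22] S. T. Flammia and R. O'Donnell, "Quantum chi-squared tomography and mutual information testing," *Quantum* 8, 1381 (2024).
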